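# Two Successors per State: When Batch Stationary Distribution Estimation Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the stationary distribution of a Markov chain on an uncountable state space can be estimated from a fixed batch of transitions, with no model of the chain or of its density ratio. The usual assumptions are that the stationary distribution is unique and has a bounded ratio to the distribution of the probed states. Under these assumptions, consistent estimation is possible if and only if the sampling design draws two independent successors from the same state. Given two successors, one convex program recovers the ratio in $L^1$, without smoothness, mixing, or knowledge of the bound. Given one successor, or trajectories of any fixed length, every estimator fails on some smooth, uniformly ergodic chain.

Both facts belong to a classification of all finite tree-shaped designs and tail conditions on the ratio. Without branching, uniform integrability of the admissible ratios is necessary and sufficient. With branching, finiteness of one fixed superlinear moment is necessary and sufficient, and further successors add nothing. The separation extends to average-reward off-policy evaluation and policy selection.

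## 1 Introduction

The long-run behavior of an ergodic Markov chain is described by its stationary distribution. Wen, Dai, Li and Schuurmans (2020) posed the problem of estimating this distribution when the chain cannot be run and only logged transitions remain. Let $\mathcal T$ be a transition kernel on $\mathcal X$, with stationary distribution

$$\mu(A)=\int \mathcal T(A\mid x)\,\mu(dx).$$

The data are $n$ independent pairs $(X,X')$. Here $X$ follows an unknown *probe distribution* $p$, and $X'\sim\mathcal T(\cdot\mid X)$. One estimates the ratio $\tau=d\mu/dp$ and approximates stationary expectations by

$$\hat\mu_n(f)=\frac{\sum_i\hat\tau_n(X_i)f(X_i)}{\sum_i\hat\tau_n(X_i)}.\tag{1}$$

Wen et al. assume that $\mu$ is unique and that $\tau$ is bounded. These assumptions identify $\mu$ from the law of $(X,X')$. Do they also permit consistent estimation? The convergence theorem for their variational power method does not answer this, since it concerns a noisy iteration in an unrestricted function space and does not involve the batch size.

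A small example shows the difficulty. Suppose that half of the logged transitions from some region lead to a trap. Perhaps every state in the region tosses a fair coin, so that the trap carries substantial stationary mass. Or perhaps the region is a fine mixture of safe and unsafe states, and the stationary chain visits only the safe ones. Single transitions can look the same in both cases. Two successors of one state tell them apart, because only in the first case can one enter the trap while the other escapes.

We show that this distinction decides the problem, through four results.

- **Two successors suffice.** One convex program estimates $\tau$ consistently whenever a chosen superlinear $f$-divergence of $\mu$ from $p$ is finite. Its value need not be known (Theorem 1).
- **An exact classification.** For each finite sampling design and each tail condition on $\tau$, we determine whether stationary expectations can be estimated. The design matters only through whether it branches. In particular, no estimator is consistent under just the assumptions and data of Wen et al. (Theorem 2).
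- **A known bound does not rescue the ratio.** Single transitions do not permit consistent estimation of $\tau$ even if $\tau\le2$ is known (Theorem 3).
- **Policy selection.** Two successors allow consistent selection from a countable class of average-reward policies, with unknown coverage and no mixing rate. One successor does not allow selection between two (Corollary 4).

## 2 The Fork Estimator

Throughout, $\mathcal X$ is a standard Borel space. A *fork* is a triple $(X,X',X'')$ in which $X\sim p$ and $X',X''$ are conditionally independent draws from $\mathcal T(\cdot\mid X)$. In this section the data are $n$ independent forks, and $\hat{\mathbb E}$ denotes their empirical average. Functions without an argument are evaluated at $X$, and $\|\cdot\|_q$ is the $L^q(p)$ norm.

Fix a continuous, strictly convex $\phi:[0,\infty)\to[0,\infty)$ with

$$\phi(0)=0,\qquad\phi(1)=1,\qquad\psi(t):=\phi(t)/t\uparrow\infty .$$

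**Assumption 1 (uniqueness).** $\mathcal T$ has exactly one stationary distribution $\mu$.

**Assumption 2 (finite divergence).** $\mu\ll p$ and $\Phi:=\mathbb E\,\phi(\tau)<\infty$.

A bounded ratio satisfies Assumption 2 for every $\phi$. The choices $t^2$ and $t\log_2(1+t)$ give finite $\chi^2$ and finite Kullback–Leibler divergence. By Jensen's inequality, $\Phi\ge1$.

### 2.1 Discretizing Stationarity

Choose nested finite partitions $\Pi_n$ that generate the Borel sets, with $|\Pi_n|\le n^{1/20}$. Let $\mathcal A_n=\Pi_1\cup\dots\cup\Pi_n$, and call its elements *cells*. Let $E_n$ be conditional expectation given $\Pi_n$ under $p$, and write $T_A(x)=\mathcal T(A\mid x)$.

Stationarity says that $\mathbb E[\tau(T_A-1_A)]=0$. For $A\in\mathcal A_n$, the histogram $E_n\tau$ therefore satisfies

$$\mathbb E[(E_n\tau)(T_A-1_A)]=\mathbb E[\tau\,(E_nT_A-T_A)].\tag{2}$$

The right side tends to zero at an unknown rate. If we tolerate too little imbalance, we may exclude the truth. Identity (2) is useful because it expresses the required tolerance through the approximation error of the *kernel*, which forks can measure.

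### 2.2 Using Double Sampling

With $0/0=0$, conditional independence gives

$$V_n(A):=\|T_A-E_nT_A\|_2^2=\Pr(X'\in A,X''\in A)-\sum_{B\in\Pi_n}\frac{\Pr(X\in B,X'\in A)^2}{p(B)}.$$

Let $\hat V_n(A)$ be the same expression with empirical frequencies, and set

$$\varepsilon_n=n^{-1/3},\qquad s_n(A)=\big(\hat V_n(A)_++4\varepsilon_n\big)^{1/2}.$$

We will show that, almost surely,

$$s_n(A)^2\ge V_n(A)\ \text{ for all large $n$ and all }A\in\mathcal A_n,\qquad s_n(A)\to0\ \text{ for each cell }A.\tag{3}$$

This is the only use of the second successor.

### 2.3 Removing the Unknown Scale

Define the nondecreasing function $\omega(s)=\sqrt s+1/\psi(1/\sqrt s)$, which tends to $\omega(0):=0$ as $s\downarrow0$. If $|g|\le1$ and $\|g\|_2\le s$, then splitting at $\tau=s^{-1/2}$ gives

$$\mathbb E[\tau|g|]\le\sqrt s+\Phi/\psi(1/\sqrt s)\le\Phi\,\omega(s).\tag{4}$$

So the tolerance for cell $A$ should be $\Phi\,\omega(s_n(A))$. As $\Phi$ is unknown, we replace it by a variable $b$ that bounds the divergence and also scales the tolerance. We then minimize $b$.

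### 2.4 The Algorithm

Define $M_n$ by $\phi(M_n)=n^{1/4}$. Let $\mathcal W_n$ be the $\Pi_n$-measurable functions with values in $[0,M_n]$, and put

$$\lambda_n=M_n\varepsilon_n+1/\psi(M_n),\qquad D_n(w,A)=\hat{\mathbb E}\big[w(X)\big(1_A(X')-1_A(X)\big)\big].$$

> **Algorithm 1 (fork estimator).**
> 1. Compute $s_n(A)$ for every $A\in\mathcal A_n$.
> 2. Minimize $b$ over $(w,b)\in\mathcal W_n\times[0,\infty)$, subject to
> $$\hat{\mathbb E}\phi(w)\le b,\qquad|\hat{\mathbb E}w-1|\le b\lambda_n,\qquad|D_n(w,A)|\le b\big(\omega(s_n(A))+\lambda_n\big)\quad(A\in\mathcal A_n).\tag{5}$$
> 3. Return a minimizer $(\hat\tau_n,\hat b_n)$.

This is a convex program with $O(|\Pi_n|)$ variables and constraints. It is feasible for $w=1$ and large $b$, and the minimum is attained. We have not optimized the exponents.

## 3 Convergence Analysis

**Theorem 1 (consistency from forks).** *Under Assumptions 1 and 2, almost surely $\|\hat\tau_n-\tau\|_1\to0$ and $\hat b_n\to\Phi$. For each bounded Borel $f$, the estimate (1) converges almost surely to $\mu(f)$.*

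The proof is in Appendix A. The kernel may be discontinuous, singular or periodic, and it may lead out of the support of $p$.

To state the converse we allow general data and general coverage assumptions.

A *design* is a finite rooted tree of depth $H\ge1$. One observation draws a state from $p$ at the root. It then draws each child's state from $\mathcal T$ given its parent's, conditionally independently. The data are $n$ independent observations. The design *branches* if some vertex has at least two children. Otherwise it is a *path*, that is, a trajectory of $H$ steps.

A *profile* is a nonincreasing function $u:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and tends to $0$. For a nonempty set $\mathcal U$ of profiles, let $\mathcal P(\mathcal U)$ consist of all $(p,\mathcal T)$ that satisfy Assumption 1, have $\mu\ll p$, and obey, for some $u\in\mathcal U$,

$$\mu(\tau>t)\le u(t)\quad\text{for all }t.$$

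We say that $\mathcal U$ is

- *uniform* if $\sup_{u\in\mathcal U}u(t)\to0$ as $t\to\infty$;
- *dominated* if there is a profile $u_0$ such that each $u\in\mathcal U$ satisfies $u(t)\le u_0(t)$ for all large $t$, where the threshold may depend on $u$.

The first condition is uniform integrability of the ratios. The second implies that a single $\phi$ satisfies Assumption 2 throughout $\mathcal P(\mathcal U)$ (Appendix B.1). Theorems 1 and 2 together give the reverse implication.

Call $\mathcal P(\mathcal U)$ *learnable* if, for each bounded Borel $f$, some estimator converges in probability to $\mu(f)$ on every member.

**Theorem 2 (classification).** *Let $\mathcal X$ be uncountable.*

1. *From a path design, $\mathcal P(\mathcal U)$ is learnable if and only if $\mathcal U$ is uniform.*
2. *From a branching design, $\mathcal P(\mathcal U)$ is learnable if and only if $\mathcal U$ is dominated.*

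*On $\mathbb R$, both impossibility statements hold for $f=1_{(1,\infty)}$, even if $p$ is known to be standard Gaussian and $\mathcal T$ is known to be uniformly ergodic with a $C^\infty$ transition density.*

The proof is in Appendix B. Familiar cases are as follows.

| Coverage assumption | Path of any fixed length | Any branching design |
|---|---|---|
| Ratio at most a known $C\ge2$ | learnable | learnable |
| Bounded ratio (Wen et al.) | **not learnable** | **learnable** |
| Finite $\chi^2$ or Kullback–Leibler divergence | not learnable | learnable |
| Absolute continuity only | not learnable | not learnable |

The failure in the second row occurs on well-conditioned chains. Suppose that an estimator based on single transitions is consistent for all uniformly ergodic finite-rank kernels with bounded ratio. The proof then produces a chain with $\tau\le2$ and mixing time at most $2$ on which it is inconsistent. Thus an estimator exists for each known bound $C$, yet no rule for letting $C$ grow, however slow or data-dependent, handles all bounded ratios.

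The first row concerns expectations. For the ratio itself, a known bound is not enough.

**Theorem 3 (the ratio from single transitions).** *Let $\mathcal X$ be uncountable. There is a probe distribution $p$ for which no estimator based on single transitions satisfies $\|\hat\tau_n-\tau\|_1\to0$ in probability for all kernels obeying Assumption 1 and $\tau\le2$.*

The proof is in Appendix C.

## 4 Related Work

Stationary ratios were developed for off-policy evaluation by Hallak and Mannor (2017), Liu et al. (2018) and Nachum et al. (2019). Wen et al. (2020) formulated the problem for general chains. Statistical guarantees typically require suitable ratio and critic classes (Uehara et al., 2020). Van der Laan and Kallus (2026) remove critic and completeness assumptions, and bound the error through the approximation error and complexity of a given class of log-ratios. We assume no such class.

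Algorithm 1 draws on several ideas. Minimizing a strictly convex functional under moment constraints, and deducing norm convergence, is the method of Borwein and Lewis (1991). Bose and Murray (2007) apply it to invariant densities of known maps. Scaling a tolerance by the size of the solution is the generalized discrepancy principle (Goncharskii et al., 1973), in which the operator error is supplied in advance. Penalized sieve estimators similarly relate the penalty to the approximation error (Chen and Pouzo, 2012). Here that error is measured through (2) and (3), and Theorem 2 shows that unbranched data offer no substitute.

Double sampling goes back to Baird (1995), and dual embeddings avoid it by introducing a function class (Dai et al., 2017). Colbrook et al. (2024) use repeated successors to compute residuals of stochastic Koopman operators. Our $\hat V_n$ rests on the same identity.

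Our counterexamples use state aliasing, as in Sutton and Barto (2018, §11.6). The closest lower bounds are those of Foster et al. (2022) and Jia et al. (2024), who hide latent states among many observations. The latter also treat trajectories. Those results bound worst-case sample complexity under value realizability, whereas ours exhibit one fixed chain on which the error does not vanish.

The role of weak limits in consistent testing is due to Dembo and Peres (1994). Defeating an estimator by successive modifications is also an established technique. See Nobel (1999) for ergodic regression and Colbrook, Mezić and Stepanenko (2024) for Koopman spectra. The argument in Appendix B.4 is modeled on Hurewicz's dichotomy (Kechris, 1995).

## 5 Applications

Theorem 1 uses forks only through (3). It therefore holds for single transitions whenever another choice of $s_n$ satisfies (3). Below, $\hat p$ is the empirical probe distribution.

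### 5.1 Queueing

On a countable space, let $\Pi_n$ consist of singletons and one remainder cell $R_n\downarrow\emptyset$. Then $V_n(A)\le p(R_n)$, so $s_n^2=\hat p(R_n)+\varepsilon_n$ satisfies (3). Single transitions suffice in this case.

### 5.2 Solving SDEs

Suppose that $x\mapsto\mathcal T(\cdot\mid x)$ is uniformly Hölder in total variation on $\mathbb R^d$, with unknown constant $L$ and exponent $\beta$. An Ornstein–Uhlenbeck process observed at a fixed time step is an example. Use cubes of diameter $h_n\to0$ and an outer cell $R_n\downarrow\emptyset$. Then $V_n(A)\le L^2h_n^{2\beta}+p(R_n)$, so

$$s_n^2=1/\log(1+1/h_n)+\hat p(R_n)+\varepsilon_n$$

satisfies (3). By Theorem 2, local smoothness cannot replace the uniform condition.

### 5.3 Post-processing MCMC

Applying a sampler twice to each of $n$ independent starting points produces forks. Theorem 1 then recovers the ratio of the target to the starting distribution without evaluating either density. For a deterministic measurable map, one may simply take $X''=X'$.

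### 5.4 Off-Policy Evaluation and Selection

Consider a decision process with standard Borel states and actions and a known reward $r(s,a)\in[0,1]$. Each observation is a pair $(s,a)\sim p$ with two independent next states. Drawing an action from a policy $\pi$ at each next state gives a fork of the state–action chain. Theorem 1 then estimates its stationary reward $\rho(\pi)$, without knowledge of the behavior policy.

**Corollary 4.** *Let the chains of policies $\pi_1,\pi_2,\dots$ satisfy Assumption 1, with ratios $\tau_j$ such that $\sup_j\mathbb E\phi(\tau_j)<\infty$. There is a selection rule, not depending on this supremum, for which $\rho(\hat\pi_n)\to\sup_j\rho(\pi_j)$ almost surely. With one next state per observation no such rule exists, even for two uniformly ergodic policies with bounded ratios.*

The proof is in Appendix D.

## 6 Conclusion

Uniqueness and a bounded ratio identify a stationary distribution from logged transitions, but do not make it learnable. A second successor does, and it is as useful for consistency as any larger finite design. Our results are asymptotic and assume independent probes. They provide no convergence rates, and we have not evaluated the estimator empirically.

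# Appendix

## A Consistency of the Fork Estimator

By Hoeffding's inequality, the empirical mean of a $[0,1]$-valued variable deviates by more than $\sqrt{2\log n/n}$ with probability at most $2n^{-4}$. There are at most $n^{3/20}$ triples of cells of $\Pi_n$. By Borel–Cantelli, almost surely, for all large $n$,

$$\sum_{A,B,C\in\Pi_n}\big|(\hat{\mathbb E}-\mathbb E)[1_A(X)1_B(X')1_C(X'')]\big|\le\varepsilon_n.\tag{6}$$

We work on this event. The same argument shows that, for each Borel $f$ with values in $[0,1]$, almost surely for all large $n$,

$$\sup_{w\in\mathcal W_n}|(\hat{\mathbb E}-\mathbb E)[wf]|\le M_n\varepsilon_n.\tag{7}$$

Since $M_n\varepsilon_n\le\phi(M_n)\varepsilon_n=n^{-1/12}$ and $M_n\to\infty$, we have $\lambda_n\to0$.

On $\{0\le y\le z\}$, the partial derivatives of $y^2/z$ are bounded in absolute value by $2$ and $1$. So (6) gives $|\hat V_n(A)-V_n(A)|\le4\varepsilon_n$ for all $A\in\mathcal A_n$, and hence

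$$V_n(A)\le s_n(A)^2\le V_n(A)+8\varepsilon_n.$$

Martingale convergence gives $V_n(A)\to0$ for each fixed $A$. This proves (3).

**Lemma 5 (feasibility).** *Let $\bar w_n=\min(E_n\tau,M_n)$. Whenever (6) and the inequality in (3) hold, $(\bar w_n,b)$ satisfies (5) for every $b\ge\Phi+n^{-1/12}$. Moreover, $\|\bar w_n-\tau\|_1\to0$.*

*Proof.* Jensen's inequality gives $\mathbb E\phi(\bar w_n)\le\mathbb E\phi(E_n\tau)\le\Phi$. Thus $\hat{\mathbb E}\phi(\bar w_n)\le\Phi+n^{-1/12}$ and

$$\|\bar w_n-E_n\tau\|_1\le\Phi/\psi(M_n).$$

With martingale convergence, this proves the last claim. With (6), it gives $|\hat{\mathbb E}\bar w_n-1|\le\Phi\lambda_n$. Using also (2) and (4),

$$|D_n(\bar w_n,A)|\le\Phi\lambda_n+\big|\mathbb E[\tau(E_nT_A-T_A)]\big|\le\Phi\big(\lambda_n+\omega(s_n(A))\big).\qquad\square$$

**Lemma 6 (compactness).** *Let $w_n\in\mathcal W_n$ satisfy $\limsup\hat{\mathbb E}\phi(w_n)<\infty$, $\hat{\mathbb E}w_n\to1$, and $D_n(w_n,A)\to0$ for each cell $A$. Then $w_n\to\tau$ weakly in $L^1(p)$.*

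*Proof.* By (6), the same three statements hold with population expectations. As $\phi$ is superlinear, $(w_n)$ is uniformly integrable. By the Dunford–Pettis theorem, every subsequence has a weakly convergent subsequence.

Any such limit $w$ is nonnegative, has mean one, and satisfies $\mathbb E[wT_A]=\mathbb E[w1_A]$ for every cell. The cells, together with $\emptyset$, form a generating $\pi$-system. Hence $wp$ is stationary, and Assumption 1 gives $w=\tau$. $\square$

**Proof of Theorem 1.** Lemma 5 gives $\limsup\hat b_n\le\Phi$. By (3) and (5), Lemma 6 applies, so $\hat\tau_n\to\tau$ weakly.

The functional $w\mapsto\mathbb E\phi(w)$ is convex and, by Fatou's lemma, lower semicontinuous in $L^1$. It is therefore weakly lower semicontinuous. Since $\mathbb E\phi(\hat\tau_n)\le\hat b_n+n^{-1/12}$, both $\mathbb E\phi(\hat\tau_n)$ and $\hat b_n$ tend to $\Phi$.

Put

$$\Delta(y,z)=\tfrac12\phi(y)+\tfrac12\phi(z)-\phi\big(\tfrac{y+z}2\big)\ge0.$$

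Lower semicontinuity along $(\hat\tau_n+\tau)/2$ gives $\mathbb E\Delta(\hat\tau_n,\tau)\to0$. By strict convexity, $\Delta$ has a positive minimum on $\{y,z\in[0,L]:|y-z|\ge\eta\}$, for any $L>\eta>0$. Markov's inequality now gives

$$\limsup_n p(|\hat\tau_n-\tau|\ge\eta)\le2/L.$$

Letting $L\to\infty$ proves convergence in measure, and uniform integrability upgrades it to convergence in $L^1$. The claim about (1) follows from (7) and linearity. $\square$

## B Proof of the Classification

### B.1 Sufficiency

Let $u_0$ dominate $\mathcal U$. If $\mathcal U$ is uniform, take $u_0=\sup_{u\in\mathcal U}u$. Choose $t_j\uparrow\infty$ with $u_0(t_j)\le2^{-j}$, and set

$$\phi(t)=c\Big(\frac{t^2}{1+t}+\sum_{j\ge1}(t-t_j)_+\Big),$$

where $c$ makes $\phi(1)=1$. This function is continuous, strictly convex and superlinear. Since $\mathbb E(\tau-t_j)_+\le\mu(\tau>t_j)$, every member of $\mathcal P(\mathcal U)$ has $\Phi<\infty$. In the uniform case, $\Phi\le2c$.

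*Branching designs.* A vertex at depth $\ell$ with two children supplies forks with probe distribution $p\mathcal T^\ell$. By stationarity, the ratio of $\mu$ to this probe is $\mathbb E[\tau(X_0)\mid X_\ell=\cdot\,]$, where $X_0$ is the root state and $X_\ell$ is the state at that vertex. Jensen's inequality gives Assumption 2, so Theorem 1 applies.

*Path designs with $\mathcal U$ uniform.* Keep the first transition of each path. Let $w_n$ minimize

$$|\hat{\mathbb E}w-1|+\sum_{A\in\Pi_n}|D_n(w,A)|\quad\text{over }w\in\mathcal W_n\text{ with }\hat{\mathbb E}\phi(w)\le2c+1.$$

By the version of (6) for pairs, $\bar w_n$ is eventually feasible. Its objective is at most $3(M_n\varepsilon_n+\|\bar w_n-\tau\|_1)$, which tends to zero. Lemma 6 uses only pairs, and together with (7) it gives $\hat{\mathbb E}[w_nf]\to\mu(f)$.

### B.2 Smooth Chains with Hidden Structure

All uncountable standard Borel spaces are Borel isomorphic. For necessity we may thus take $\mathcal X=\mathbb R$, $p=N(0,1)$ and $f=1_G$, where $G=(1,\infty)$.

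**Node models.** A *node model* consists of:

- a stochastic matrix $P$ on a countable set of nodes;
- a smooth, locally finite partition of unity $(a_v)$;
- smooth, compactly supported functions $e_v\ge0$ with $\int e_v\,dp=1$, such that $a_v=1$ on the support of $e_v$.

Its kernel is

$$\mathcal T(dy\mid x)=\sum_{v,v'}a_v(x)P(v,v')e_{v'}(y)\,p(dy).$$

This kernel has a smooth density, and $\mathcal T^t$ is obtained by replacing $P$ with $P^t$. The stationary distributions of $\mathcal T$ are exactly $\sum_v\nu(v)e_v\,p$, with $\nu$ stationary for $P$. Relative to a product of copies of $p$, one observation has density

$$\sum_{(v_i)}a_{v_{\rm root}}(x_{\rm root})\prod_{i\ne{\rm root}}P(v_{{\rm parent}(i)},v_i)\,e_{v_i}(x_i).\tag{8}$$

**Splitting a node.** Take finitely many weights $\theta_\ell>0$ that sum to one. Choose a smooth $1$-periodic partition of unity $(\chi_\ell)$ with means $\theta_\ell$, each member equal to one on some interval. Choose smooth $1$-periodic functions $\xi_\ell\ge0$ of mean one, supported where $\chi_\ell=1$. To *split* $v$ at a large frequency $N$, replace it by nodes $v^\ell$ with

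$$a_{v^\ell}(x)=a_v(x)\chi_\ell(Nx),\qquad e_{v^\ell}(x)=\frac{e_v(x)\xi_\ell(Nx)}{\int e_v(y)\xi_\ell(Ny)\,p(dy)}.$$

As $N\to\infty$, these functions stay bounded and, by periodic averaging, converge weak-* in $L^\infty(p)$ to $\theta_\ell a_v$ and $e_v$. For two equal weights we take $\xi_\ell\le3$, so that $e_{v^\ell}\le4e_v$ for large $N$.

We use the following fact about these limits.

> **(W)** A tensor product of finitely many bounded, weak-* convergent sequences converges weak-* to the tensor product of their limits.

It holds because product functions span a dense subspace of $L^1$. By (8) and (W), in a finite model the probability of any fixed event concerning $n$ observations converges as $N\to\infty$. Its limit is found by substituting the weak-* limits in (8).

**Traps.** Suppose that $\mathcal U$ is not uniform. This holds in both necessity claims, since uniform sets are dominated. Choose $\alpha\in(0,1/2)$ with $\sup_{u\in\mathcal U}u(t)>2\alpha$ for all $t$. Under Assumption 1,

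$$\|\tau\|_\infty<\infty\ \text{ and }\ \mu(\tau>2)\le2\alpha\quad\Longrightarrow\quad(p,\mathcal T)\in\mathcal P(\mathcal U).\tag{9}$$

Indeed, any $u\in\mathcal U$ with $u(\|\tau\|_\infty)>2\alpha$ is a witness.

Each of our models has a *hub* $o$, with $e_o\le2$ supported in $(-\infty,1)$ and $a_o=1-\sum_{v\ne o}a_v$. In each *site* $(j,j+1)$, $j\ge1$, fix functions $a_v,e_v$ for nodes $d_1,\dots,d_H,z$, where the $a_v$ have disjoint compact supports. Choose $\delta_j>0$ with

$$2H\delta_j\le2^{-j}\alpha/8,\qquad4\delta_j\max_i\|e_{d_i}\|_\infty\le2,$$

and put $\kappa_j=\delta_j/(2\alpha)<1$. *Adding a trap at site $j$* means adding these nodes with the following transitions:

- $o\to d_1$ has probability $\delta_j$, taken from the hub's self-loop;
- $d_i\to d_{i+1}$ has probability one for $i<H$;
- $d_H$ moves to $o$ or to $z$ with equal probabilities;
- $z$ moves to $o$ with probability $\kappa_j$, and otherwise stays.

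**Removing a trap unnoticed.** We use two modifications.

*Countdown, for any design.* Split $z$ into $z^0,\dots,z^H$, giving $z^1,\dots,z^H$ a small total weight $\theta$. Redirect $d_H\to z$ to $z^1$. For $\ell<H$, let $z^\ell$ move to $o$ with probability $\kappa_j$ and to $z^{\ell+1}$ otherwise. Let $z^H$ move to $o$.

*Lanes, in addition, for path designs only.* Split each $d_i$ into $d_i^+$ and $d_i^-$ with equal weights. The hub enters $d_1^+$, and moves from $d_i$ to $d_{i+1}$ preserve the sign. Finally, $d_H^+$ always moves to $o$, and $d_H^-$ always moves to $z^1$.

**Lemma 7.** *Let $Q$ be the law of $n$ observations from a finite model with a trap. Let $Q_N$ be the law after the modifications at frequency $N$. For every event $S$,*

$$\limsup_{N\to\infty}|Q_N(S)-Q(S)|\le n\theta.$$

*Proof.* In the weak-* limit of (8), the root receives node $v^\ell$ with probability $\theta_\ell a_v(x_{\rm root})$. Nodes then follow the modified matrix, and each other vertex with node $v^\ell$ emits from $e_v\,p$. Given its unsplit node, the root's superscript is independent of its state. It therefore suffices to compare the node processes after erasing superscripts.

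The root has a node among $z^1,\dots,z^H$ with probability at most $\theta$. Otherwise $z^\ell$ can occur only at depth at least $\ell$. No transition out of $z^H$ is then observed, so the countdown changes nothing.

For lanes, a path that enters $d_1^+$ from the hub reaches $d_H^+$ no earlier than time $H$, so its exit is not observed. A path that starts at some $d_i$ has a fair sign, which is used exactly once, at the exit from $d_H$. This reproduces the original fair coin.

Each limiting observation is thus within total variation distance $\theta$ of the original. $\square$

Lanes would fail for forks, since both successors of $d_H^\pm$ take the same exit.

### B.3 Necessity for Path Designs

The construction below applies to any design. We specialize to paths at its end.

Suppose that $\hat\rho_n$ is consistent for $\mu(G)$ on the smooth, uniformly ergodic members of $\mathcal P(\mathcal U)$ with Gaussian probe. Let $S_n=\{\hat\rho_n>\alpha/4\}$. For randomized estimators, replace $1_{S_n}$ throughout by its conditional expectation given the data.

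We define a finite model $\mathcal M_J$ for each finite set $J$ of sites. The model $\mathcal M_\emptyset$ has only the hub. In $\mathcal M_J$, every site of $J$ carries a modified trap. From any node of a modified trap, the hub is reached within $2H$ steps. So a modified site $i$ has stationary mass at most $2H\delta_i\,\nu(o)$.

Given $\mathcal M_J$ and a site $j$ beyond all those in $J$, add an unmodified trap at $j$. The resulting finite chain can reach the hub from every node, and the hub has a self-loop. It is therefore uniformly ergodic, and its ratio is bounded.

Balance at $z$ gives $\nu(z)=\alpha\nu(o)$. All other non-hub nodes have total mass at most $\alpha\nu(o)/8$. Hence $\nu(o)\ge1/2$ and

$$\alpha/2\le\mu(G)\le2\alpha.$$

Since $\tau\le2$ outside $G$, this model belongs to $\mathcal P(\mathcal U)$ by (9). By consistency, there is a sample size $n=n(J\cup\{j\})\ge j$ at which $S_n$ has probability at least $1-1/j$.

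Modify the trap with $\theta=1/(2jn)$ and large $N$, and call the result $\mathcal M_{J\cup\{j\}}$. By Lemma 7, we can arrange that

$$\Pr\nolimits_{\mathcal M_{J\cup\{j\}}}(S_n)\ge1-2/j.\tag{10}$$

For an infinite set $J=\{j_1<j_2<\cdots\}$, let $\mathcal M_J$ contain all the modified traps built along its initial segments. Every node reaches the hub within $2H$ steps, so the stationary distribution is unique and

$$\mu(G)\le\alpha/8.\tag{11}$$

From any start, the chain is at the hub at time $2H$ with probability at least $1-\alpha/8$. It is therefore uniformly ergodic, with mixing time at most $2H$.

Put $n_k=n(\{j_1,\dots,j_k\})$. We can couple $n_k$ observations from $\mathcal M_J$ with those from $\mathcal M_{\{j_1,\dots,j_k\}}$. They agree unless a root lies in a later site or a transition enters one. If the design has $m$ edges, this has probability at most

$$n_k\Big(p\big((j_{k+1},\infty)\big)+m\sum_{j\ge j_{k+1}}\delta_j\Big).$$

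Call $J$ *sparse* if this is at most $1/j_k$ for every $k$. Since $n_k$ is fixed before $j_{k+1}$ is chosen, every infinite set of sites has an infinite sparse subset.

For sparse $J$, (10) gives $\Pr_{\mathcal M_J}(\hat\rho_{n_k}>\alpha/4)\to1$. By (11), the estimator is inconsistent on $\mathcal M_J$. It remains to find a sparse $J$ with $\mathcal M_J\in\mathcal P(\mathcal U)$.

For a path design, any sparse $J$ works. The recurrent nodes are the hub and the nodes $d_i^+$. At site $j$, the ratio is at most $4\delta_j\max_i\|e_{d_i}\|_\infty\le2$. Thus $\tau\le2$ everywhere, which every profile allows. This contradiction proves part 1.

### B.4 Necessity for Branching Designs

Suppose that $\mathcal U$ is not dominated, and run the same construction with countdowns only. The countdown nodes $z^1,\dots,z^H$ now have positive stationary mass and may have large ratios. We choose $J$ so that these ratios fit under one profile of $\mathcal U$.

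Only finitely many sets $J$ have maximum $j$. We can therefore choose a strictly increasing sequence $F(j)\to\infty$, with $F(1)>2$, such that $F(j)$ bounds every $e_v$ at site $j$ in all those models. Define a profile $u_0$ by

$$u_0(t)=1\ \text{ for }t<F(1),\qquad u_0(t)=2^{1-j}\ \text{ for }F(j)\le t<F(j+1).$$

Since $\mathcal U$ is not dominated, some $u\in\mathcal U$ exceeds $u_0$ at arbitrarily large arguments. By monotonicity, $u(F(j))\ge2^{1-j}$ for infinitely many $j$. Choose a sparse set $J=\{j_1<j_2<\cdots\}$ among these sites.

Fix $t>2$, and let $k$ be the first index with $F(j_k)>t$. In $\mathcal M_J$, the ratio is at most $t$ at the hub and at sites $j_1,\dots,j_{k-1}$. Site $j$ has stationary mass at most $2^{-j}$. Hence

$$\mu(\tau>t)\le\sum_{\ell\ge k}2^{-j_\ell}\le2^{1-j_k}\le u(F(j_k))\le u(t).$$

For $t\le2$ we have $u(t)=1$. So $\mathcal M_J\in\mathcal P(\mathcal U)$, and this contradiction completes the proof of Theorem 2. $\square$

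## C The Ratio from Single Transitions

**Proof of Theorem 3.** By Borel isomorphism, take $\mathcal X=Y^{\mathbb N}$ with $Y=[0,1)$, and let $p$ be the uniform product measure. Write $U_B$ for the uniform distribution on $B\subseteq Y$.

Given kernels $R_j$ on $Y$, let $\mathcal T$ select coordinate $j$ with probability $2^{-j}$ and update it by $R_j$. Each $R_j$ below is uniformly ergodic. Every coordinate is selected infinitely often, and the coordinates evolve independently given the selections. All finite-dimensional marginals therefore converge from any start. The unique stationary distribution is the product of those of the $R_j$.

Put $Y_0=[0,1/4)$, $Y_1=[1/4,1)$ and $\eta_j=2^{-j}$. We use three kinds of coordinate kernel, the last two only for $j\ge3$.

- *Plain.* Draw from $U_Y$.
- *Leaking.* From $Y_1$, draw from $U_{Y_1}$. From $Y_0$, draw from $\eta_jU_{Y_1}+(1-\eta_j)U_{Y_0}$. The stationary distribution is $U_{Y_1}$.
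- *Sealed.* For an integer $N\ge1$, let $Z=\{y\in Y_0:4Ny\bmod1<\eta_j\}$, which has measure $\eta_j/4$. With probability $\kappa>0$, draw from $U_{Y\setminus Z}$. Otherwise, draw from $U_{Y_1}$ if the current value is in $Z\cup Y_1$, and from $U_{Y_0\setminus Z}$ if it is not. The stationary distribution is $U_{Y\setminus Z}$.

If at most one coordinate is leaking, then

$$\tau\le\frac43\prod_{j\ge3}(1-\eta_j/4)^{-1}\le\frac43\cdot\frac{16}{15}<2.$$

With $\kappa=0$, the sealed transition density converges weak-* to the leaking one as $N\to\infty$, by (W). A transition of $\mathcal T$ is a function of the initial state, the selected index and the new value. Their joint density, relative to the all-plain model, is the transition density of the selected coordinate.

Applying (W) again shows the following. For any fixed event concerning $n$ transitions, sealing a leaking coordinate changes its probability by at most $n\kappa+o(1)$ as $N\to\infty$.

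Suppose that $\hat\tau_n$ is consistent, and start with all coordinates plain. At stage $k$, do the following.

1. Make a new coordinate $j_k\ge3$ leaking, and let $\tau^{(k)}$ be the resulting ratio.
2. Choose $n_k\ge k$ such that $S_k=\{\|\hat\tau_{n_k}-\tau^{(k)}\|_1<1/5\}$ has probability at least $1-1/k$.
3. Seal coordinate $j_k$, choosing $\kappa$ and $N$ so that this probability stays at least $1-2/k$.
4. Choose $j_{k+1}>j_k$ with $n_k\sum_{j\ge j_{k+1}}2^{-j}\le1/k$.

In the final model every $j_k$ is sealed, and $\Pr(S_k)\ge1-3/k$. Let $\tau\le2$ be its ratio. The set $\{x:x_{j_k}\in Y_0\}$ has mass zero under $\tau^{(k)}p$. Under $\tau p$ it has mass at least $(1-\eta_{j_k})/4>1/5$. Thus $\|\tau-\tau^{(k)}\|_1>2/5$, so $\|\hat\tau_{n_k}-\tau\|_1>1/5$ on $S_k$. This contradicts consistency. $\square$

## D Application to Policy Selection

**Proof of Corollary 4.** Let $\Phi_j=\mathbb E\phi(\tau_j)$ and $\Phi_*=\sup_j\Phi_j$. Run Algorithm 1 for $\pi_1,\dots,\pi_n$, obtaining values $\hat b_{n,j}$. Define

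$$b_n=1+\max_{j\le n}\hat b_{n,j},\qquad L_{n,j}=\min\big\{\hat{\mathbb E}[wr]:w\in\mathcal W_n,\ (w,b_n)\text{ satisfies (5) for }\pi_j\big\}.$$

Select the policy with the largest $L_{n,j}$ among $j\le n$.

The failure probabilities for (6) remain summable after a union bound over $n$ policies. So almost surely, for large $n$, Lemma 5 applies to all $j\le n$ at once. It gives $\max_{j\le n}\hat b_{n,j}\le\Phi_*+n^{-1/12}$. Theorem 1 gives $\hat b_{n,j}\to\Phi_j$ for each $j$. Hence $b_n\to\Phi_*+1$.

For large $n$, the function $\min(E_n\tau_j,M_n)$ is therefore feasible for every $j\le n$. By (7) and (4),

$$L_{n,j}\le\mathbb E[\tau_jE_nr]+M_n\varepsilon_n\le\rho(\pi_j)+\Phi_*\,\omega(\|E_nr-r\|_2)+M_n\varepsilon_n.$$

The last two terms tend to zero and do not depend on $j$. For fixed $j$, Lemma 6 applies to the minimizers defining $L_{n,j}$, so (7) gives $L_{n,j}\to\rho(\pi_j)$. Consequently, for every $j$,

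$$\liminf_n\rho(\hat\pi_n)\ge\liminf_n\max_{i\le n}L_{n,i}\ge\rho(\pi_j).$$

This proves the first claim.

For the second, use the models of Appendix B with $H=1$, $\alpha=1/4$ and $\mathcal U=\{1_{[0,C]}:C\ge2\}$. Action 1 follows $\mathcal T$ and pays $1_G(x)$. Action 0 draws the next state from $N(0,1)$ and pays $\alpha/4$. Probe a Gaussian state and a uniform action. These data can be simulated from single transitions of $\mathcal T$. Both constant policies are uniformly ergodic and have bounded ratios.

On every finite model with an unmodified trap, $\mu(G)\ge\alpha/2$. A consistent rule must therefore select the policy of action 1 with probability tending to one. Take this selection as the event $S_n$ in Appendix B.3. The construction yields a model with $\mu(G)\le\alpha/8$ on which the rule selects that policy with probability tending to one along a subsequence. There the policy is suboptimal by at least $\alpha/8$. $\square$
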